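# Functional deconvolution in a periodic setting: Nonuniform case

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study periodic functional deconvolution when the Fourier coefficients of the kernel follow no decay law and may oscillate or vanish. We describe such a kernel by its *profile*, the sorted values of the information per frequency in each dyadic block, and by its *arrangement*, the order in which those values occur.

For every profile and every Besov ball, we give explicit lower and upper bounds for the minimax $L^2$-risk. Both are attained within logarithmic factors: the upper bound by monotone arrangements and the lower bound by almost all arrangements. For $p\ge2$ the two bounds coincide. One adaptive estimator, computed by quadratic programming, achieves the upper bound. It also attains the rates of Pensky and Sapatinas (2009) under a weaker assumption and without their extra logarithm in the dense case.

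Finally, we exhibit kernels lying between two arbitrarily close power laws for which adaptation to the index $p$ costs a power of the sample size.

## 1. Introduction

Let $f(\cdot)$ be an unknown real response function of period one, and suppose that we observe
$$
y(u,t)=\int_T f(x)g(u,t-x)\,dx+n^{-1/2}z(u,t),\qquad u\in[a,b],\ t\in T=[0,1]. \tag{1.1}
$$
The kernel $g$ is real, known and periodic in $t$, and $z$ is Gaussian white noise with respect to $\mu(du)\,dt$. When $\mu$ is Lebesgue measure, (1.1) is the continuous model of Pensky and Sapatinas (2009), cited below as PS. When $\mu=M^{-1}\sum_{l=1}^M\delta_{u_l}$, it is the multichannel model. This is the form in which PS analyze discrete data [see their (2.5)]; like them, we disregard aliasing. If $g_m(u)$ are the Fourier coefficients of $g(u,\cdot)$, the information at frequency $m$ is measured by
$$
\tau(m)=\int|g_m(u)|^2\,\mu(du).
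$$

PS treat the uniform case,
$$
\tau(m)\asymp|m|^{-2\nu}\exp(-\alpha|m|^\beta). \tag{1.2}
$$
They show that block thresholding is then minimax, up to a logarithmic factor, over the Besov balls $B^s_{p,q}(A)$ with $s>1/\min(p,2)$. Pensky and Sapatinas (2010) allow an additional power of $\ln|m|$ and a factor depending on $n$ in (1.2). Johnstone and Paul (2014) obtain exact adaptive rates for operators with a wavelet–vaguelette decomposition, whose frame bounds play the role of (1.2).

Less is known for irregular kernels. Johnstone, Kerkyacharian, Picard and Raimondo (2004) give upper bounds in terms of block averages of $1/\tau$, and Willer (2005) considers random kernels. Johnstone and Raimondo (2004) find the minimax rates for the boxcar kernel over ellipsoids and hyperrectangles. Oracle inequalities for general spectra are available [see, e.g., Golubev (2010)], but their benchmarks are linear estimators, which are in general suboptimal when $p<2$.

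In this paper, we drop (1.2). From the sorted values of $\tau$ in each dyadic block we compute two numbers $L_n\le U_n$. Up to logarithmic factors, we prove that:

- the minimax risk always lies between $L_n$ and $U_n$;
- it equals $U_n$ if $\tau$ is monotone in each block;
- it equals $L_n$ for almost every ordering of the same values.

Thus neither bound can be improved, beyond logarithms, for any profile. For $p\ge2$ one has $L_n=U_n$, while for $p<2$ the two may differ by a power of $n$. The estimator attaining $U_n$ uses none of $s,p,q,A$. The one attaining $L_n$ uses $\min(p,2)$, and we show that this knowledge cannot in general be dispensed with.

Several ingredients come from earlier work. Grouping frequencies by noise level goes back at least to Kalifa and Mallat (2003). Within a group we use a "slow rate" argument for the Lasso [see, e.g., Rigollet and Tsybakov (2011)] and the selection rule of Goldenshluger and Lepski (2011); Bellec, Lecué and Tsybakov (2018) tune the Lasso in a related way. For random orderings we use a variant of the Dantzig selector of Candès and Tao (2007) and the restricted isometry property of random Fourier matrices [Candès and Tao (2006), Rudelson and Vershynin (2008)].

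Section 2 defines the estimators. Sections 3 and 4 contain the lower and upper bounds, and Section 5 evaluates them in examples. Section 6 discusses the role of the arrangement and the limits of adaptation. Proofs are collected in Section 7.

## 2. Construction of the estimators

Let $e_m(t)=e^{2\pi\mathrm imt}$, let $f_m$ and $y_m(u)$ be the Fourier coefficients of $f$ and $y(u,\cdot)$, and write $\|\cdot\|=\|\cdot\|_2$. For $\tau(m)>0$, put
$$
\hat f_m=\frac1{\tau(m)}\int\overline{g_m(u)}\,y_m(u)\,\mu(du)=f_m+\frac{z_m}{\sqrt{n\tau(m)}}. \tag{2.1}
$$
Here $z_0$ is standard real Gaussian, $z_1,z_2,\dots$ are standard complex Gaussian, all of these are independent, and $z_{-m}=\bar z_m$. If $\tau(m)=0$, put $\hat f_m=0$. We use the conventions $1/0=\infty$ and $\infty^0=1$.

Since $\tau$ is even, it suffices to partition the nonnegative frequencies. Let
$$
I_j=\{2^j-1,\dots,2^{j+1}-2\},\qquad j\ge0,
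$$
and enumerate $I_j$ as $\pi_j(1),\dots,\pi_j(2^j)$ so that the numbers $\tau_{jK}=\tau(\pi_j(K))$ are nondecreasing in $K$. We call $(\tau_{jK})$ the *profile* and $(\pi_j)$ the *arrangement*. The phrase "almost every arrangement" refers to independent, uniformly distributed bijections $\pi_j$.

For $n\ge3$, set $J=\lfloor\log_2n\rfloor$ and $\Lambda=\lceil4\sqrt{\ln n}\rceil$.

**The first estimator.** For $0\le i\le j\le J$, define
$$
S_{ji}=\{\pi_j(K):2^i\le K<2^{i+1},\ K\le2^j\},\qquad \sigma_{ji}^2=1/(n\tau_{j,2^i}).
$$
The group $S_{ji}$ has at most $2^i$ elements, and its noise variances are at most $\sigma_{ji}^2$. If $\sigma_{ji}=\infty$, put $\hat\theta_{ji}=0$.

Otherwise, write $S=S_{ji}$, $\sigma=\sigma_{ji}$ and $Y=\sum_{|m|\in S}\hat f_me_m$. Let $\mathcal T_S$ be the space of real trigonometric polynomials with spectrum in $\pm S$. For $\lambda=0,1,\dots,\Lambda$, let $\Pi_\lambda$ be the $L^2$-projection onto the polytope
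$$
\mathcal C_\lambda=\{h\in\mathcal T_S:\ |h(l2^{-j-4})|\le\lambda\sigma2^{(i+1)/2},\ \ l=1,\dots,2^{j+4}\},
$$
and put $\hat\theta_\lambda=Y-\Pi_\lambda Y$. This is an analogue of soft thresholding at $\lambda$ standard deviations. Set
$$
\rho_\lambda=\sigma\Big(\Lambda+\min\big\{2^{(i+1)/2},\,2^{j/2+3}e^{-\lambda^2/4}\big\}\Big)\quad(\lambda<\Lambda),\qquad\rho_\Lambda=0. \tag{2.2}
$$
Let $\hat\theta_{ji}=\hat\theta_{\hat\lambda}$, where $\hat\lambda$ is the smallest minimizer of
$$
\operatorname{crit}(\lambda)=\max_{\lambda'\le\lambda}\big(\|\hat\theta_\lambda-\hat\theta_{\lambda'}\|-2\rho_{\lambda'}\big)_++2\rho_\lambda. \tag{2.3}
$$
The estimator $\hat f_n$ is the projection of $\sum_{j,i}\hat\theta_{ji}$ onto $\{\|h\|\le n\}$. It requires $O(\ln^{5/2}n)$ quadratic programs, each with $O(n)$ variables and constraints.

**The second estimator.** This one depends on $p'=\min(p,2)$. For $j\le J$ and $N=2^j$, identify a complex vector $(h_m)_{m\in I_j}$ with the function $h(x)=\sum_mh_me_m(x/N)$ on $\mathbb Z/N\mathbb Z$. Put $|h|_r=(N^{-1}\sum_x|h(x)|^r)^{1/r}$, so that $|h|_2^2=\sum_m|h_m|^2$.

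Let $W_d$ multiply $h_m$ by $N/d$ at the $d$ strongest frequencies $\pi_j(N-d+1),\dots,\pi_j(N)$, and by zero elsewhere. With $Y_j=(\hat f_m)_{m\in I_j}$, minimize $|h|_{p'}$ subject to
$$
|\hat f_m-h_m|\le\frac{\Lambda}{\sqrt{n\tau(m)}}\quad(m\in I_j),\qquad
|W_d(Y_j-h)|_\infty\le\frac{\Lambda N}{\sqrt{nd\,\tau_{j,N-d+1}}}\quad(1\le d\le N). \tag{2.4}
$$
Break ties by the smallest $|h|_2$. Let $\check f_n$ be the real trigonometric polynomial with the resulting coefficients on $I_0,\dots,I_J$, projected onto $\{\|h\|\le n\}$.

## 3. Minimax lower bounds for the $L^2$-risk over Besov balls

Let $b_{jk}$ be the coefficients of $f$ in the periodized Meyer wavelet basis. For $1\le p,q\le\infty$ and $A>0$, the ball $B=B^s_{p,q}(A)$ consists of the functions satisfying
$$
|f_0|+\Big\|\big(2^{j(s+1/2-1/p)}\|b_{j\cdot}\|_{\ell_p}\big)_{j\ge0}\Big\|_{\ell_q}\le A.
$$
The minimax risk over a set $\Omega$ is $R_n(\Omega)=\inf_{\tilde f}\sup_{f\in\Omega}\mathbb E\|\tilde f-f\|^2$. Denote
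$$
\gamma=2/p'-1,\qquad s^*=s-\gamma/2,\qquad A_j=A2^{-js}.
$$
Throughout, we assume that $s^*>0$ and that, for some $G<\infty$,
$$
\text{either}\quad\sum_m\tau(m)\le G,\qquad\text{or}\quad\sup_m\tau(m)\le G\ \text{ and }\ s\ge1/p'. \tag{3.1}
$$
The first alternative says that $g$ is square integrable. The second covers the setting of Theorem 2 in PS. Unless stated otherwise, the positive constants $c,C$ depend only on the ball, on $G$ and on constants in the hypotheses. In particular, the kernel and the design may vary with $n$.

For $1\le K\le2^j$, let
$$
\bar\tau_{jK}=\frac1K\sum_{k=1}^K\tau_{jk},\qquad v_{jK}=\frac K{n\bar\tau_{jK}},
$$
$$
u_{jK}=\min\big\{v_{jK},\ A_j^{p'}v_{jK}^{1-p'/2},\ A_j^2K^\gamma\big\}
=\max_{1\le w\le K}\min\big\{A_j^2w^\gamma,\ v_{jK}/w\big\}. \tag{3.2}
$$
Here $w$ is real. The two forms agree because the maximum is attained at $w=1$, at $w=K$, or where the two terms cross. Our bounds are
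$$
U_n=\sup_{j,K}u_{jK},\qquad L_n=\sup_{j,K}\min\Big\{u_{jK},\ \frac{A_j^2\,2^j}{2^j-K}\Big\}. \tag{3.3}
$$
We also need
$$
V_j=\frac1n\sum_{m\in I_0\cup\dots\cup I_j}\frac1{\tau(m)},\qquad D_n=\sup_j\min\{A_j^2,V_j\}.
$$
All of these depend on the kernel only through its profile. Taking $j=0$ shows that $L_n,D_n\ge c/n$. By the Cauchy–Schwarz inequality, $v_{jK}\le V_j$. Hence $L_n=U_n\le D_n$ when $p\ge2$.

**Theorem 1.** *Let $p<\infty$.*

*(a) For every profile and every arrangement, $R_n(B)\ge c\max(L_n,D_n)$.*

*(b) If each $I_j$ is a union of at most $\ell$ intervals on which $\tau$ is monotone, then $R_n(B)\ge cU_n$.*

*For $p=\infty$, both statements hold with $c/\ln n$ in place of $c$.*

**Remark 1.** Up to a logarithm, $u_{jK}$ is the minimax risk over a $K$-dimensional $\ell_{p'}$-ball [see Donoho and Johnstone (1994)]. It is the relevant risk when the $K$ weakest frequencies of $I_j$ carry functions that are well localized in $t$. The extra term in $L_n$ reflects the localization that survives when the other $2^j-K$ frequencies, wherever they lie, are deleted. It corresponds to the Gelfand widths of $\ell_p$-balls found by Kashin and Gluskin [see Foucart and Rauhut (2013), Chapter 10].

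## 4. Minimax upper bounds for the $L^2$-risk over Besov balls

The analysis of $\hat f_n$ rests on two lemmas. Fix $1\le r\le2$ and a group $S=S_{ji}$. Let $\theta=\theta_{ji}$ be the projection of $f$ onto $\mathcal T_S$, and let $F\in L^r(T)$ be any real function with the same Fourier coefficients as $f$ on $\pm S$. Put
$$
\Delta_0=0,\qquad\Delta_\lambda^2=\min\Big\{\|\theta\|^2,\ \|F\|_r^r\big(32\lambda^22^i\sigma^2\big)^{1-r/2}\Big\}\quad(\lambda\ge1). \tag{4.1}
$$

**Lemma 1.** *If $\sigma<\infty$, then $\|\hat\theta_\lambda-\theta\|\le\Delta_\lambda+\operatorname{dist}(Y-\theta,\mathcal C_\lambda)$. Moreover, for any finite frequency set $S$,*
$$
\|\theta\|^2\le(2|S|)^{2/r-1}\|F\|_r^2. \tag{4.2}
$$

**Lemma 2.** *With probability at least $1-Cn^{-6}$, simultaneously for all groups,*
$$
\|\hat\theta_{ji}-\theta_{ji}\|\le5\min_{0\le\lambda\le\Lambda}(\Delta_\lambda+\rho_\lambda).
$$

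**Theorem 2.** *For every profile and every arrangement,*
$$
\sup_{f\in B}\mathbb E\|\hat f_n-f\|^2\le CU_n\ln^3n.
$$
*If $p\ge2$, this risk is also at most $CD_n\ln n$, and $R_n(B)\le CD_n$. In particular, $R_n(B)\asymp D_n$ for $2\le p<\infty$.*

Under a mild lower bound on the profile, the same estimator loses no additional logarithm.

**Theorem 3.** *(a) Suppose that, for some $c_0>0$, $\nu>0$ and $0\le\zeta<1$,*
$$
\tau_{jK}\ge c_0\,4^{-j\nu}(K2^{-j})^\zeta\qquad\text{for all }j,K. \tag{4.3}
$$
*Then $\sup_{f\in B}\mathbb E\|\hat f_n-f\|^2\le C\varphi_n$, where*
$$
\varphi_n=\begin{cases}
n^{-2s/(2s+2\nu+1)},&\text{if }\nu(2-p)<ps^*,\\
(\ln n/n)^{s^*/(s^*+\nu)}(\ln n)^{(1-p/q)_+},&\text{if }\nu(2-p)=ps^*,\\
(\ln n/n)^{s^*/(s^*+\nu)},&\text{if }\nu(2-p)>ps^*.
\end{cases}
$$
*(b) If $\tau(m)\ge c_0\exp(-\alpha|m|^\beta)$ for some $c_0,\alpha,\beta>0$, then this risk is at most $C(\ln n)^{-2s^*/\beta}$.*

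**Remark 2.** In the regular-smooth case, Theorem 2 of PS assumes (4.3) with $\zeta=0$. Its rate carries an extra power of $\ln n$ in the first line when $p<2$. Under (1.2), the rates in Theorem 3 match the lower bounds of PS, except in the second line with $q>p$. There, the additional factor is the one that Johnstone and Paul (2014) prove necessary in their sequence model. Unlike their result, Theorem 3 needs no frame bounds. Example 2 shows that the restriction $\zeta<1$ cannot be relaxed. None of $\nu,\zeta,\alpha,\beta$ enters the construction of $\hat f_n$.

We now turn to $\check f_n$, for which we need the following property of random arrangements.

**Lemma 3.** *For almost every arrangement there is $j_0\ge1$ such that, for all $j\ge j_0$, $1\le d\le N=2^j$, $1\le r\le2$ and $t>0$, the inequality $|W_dh|_\infty\le t$ implies*
$$
|h|_2^2\le2t^{2-r}|h|_r^r+Cj^4(N/d)\,|h|_1^2.
$$

**Theorem 4.** *For almost every arrangement, simultaneously for all profiles and balls satisfying (3.1),*
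$$
\sup_{f\in B}\mathbb E\|\check f_n-f\|^2\le CL_n\ln^7n.
$$
*Here $C$ may also depend on the number $j_0$ in Lemma 3.*

**Remark 3.** Theorems 1, 2 and 4 determine the minimax risk, within logarithmic factors, in three situations: for all kernels when $p\ge2$, for piecewise monotone $\tau$, and for almost every arrangement of any profile. We do not claim that the powers of $\ln n$ are optimal.

## 5. Examples

We use the following elementary fact. If $\chi_1>\chi_2\ge0$, then
$$
\sup_j\max_{1\le w\le2^j}\min\Big\{4^{-js}w^\gamma,\frac{2^{j\chi_1}}{nw^{\chi_2}}\Big\}
\asymp\max\Big\{n^{-2s/(2s+\chi_1)},\ n^{-2s^*/(2s^*+\chi_1-\chi_2)}\Big\}. \tag{5.1}
$$
To see this, put $w=2^{jx}$ with $0\le x\le1$. Optimizing over $j$ gives the rate exponent $(2s-\gamma x)/(2s-\gamma x+\chi_1-\chi_2x)$, which is monotone in $x$.

**Example 1 (Random channels).** Let $M\ge2$ be fixed, $\nu>1/2$ and $g_0(u_l)=1$. For $m\ge1$, let $g_m(u_l)=m^{-\nu}\xi_{ml}$, with independent standard complex Gaussian $\xi_{ml}$. Then $\tau(m)=m^{-2\nu}X_m$, where the $X_m$ are independent gamma variables with shape $M$. Almost surely, (1.2) fails.

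However, $\mathbb EX_m^{-3/2}<\infty$. By the strong law of large numbers, $\sum_{m\in I_j}X_m^{-3/2}\le C2^j$ for $j\geq1$, with a finite random $C$. Hence (4.3) holds with $\zeta=2/3$, and $\hat f_n$ attains $\varphi_n$. The strong law also gives $\bar\tau_{j,2^j}\le C4^{-j\nu}$. By Theorem 1 and (5.1), $\varphi_n$ is the exact minimax rate in the dense case with $p<\infty$, and is optimal within logarithmic factors otherwise.

**Example 2 (Deep troughs).** Let $\tau_{jK}\asymp4^{-j\nu}(K2^{-j})^\zeta$, with $\nu>1/2$ and $\zeta\ge1$. Then $v_{jK}\asymp K^{1-\zeta}2^{j(2\nu+\zeta)}/n$, so for a given $w$ in (3.2) it is best to take $K\asymp w$. By (5.1),
$$
L_n\asymp U_n\asymp\max\big\{n^{-2s/(2s+2\nu+\zeta)},\ n^{-s^*/(s^*+\nu)}\big\}.
$$
The two terms come from $K=1$ and $K=2^j$, where the extra term in $L_n$ is inactive. So the rate exponent is the same for all arrangements.

For $\zeta>1$, the block average of $1/\tau$ suggests the degree of ill-posedness $\nu+(\zeta-1)/2$. This is correct in the dense case, but in the sparse case the correct value is $\nu$. For $\zeta=1$, one has $D_n\asymp(\ln n/n)^{2s/(2s+2\nu+1)}$, and the conclusion of Theorem 3(a) fails.

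**Example 3 (High peaks).** Let $\nu>1$, $0<\varepsilon\le1$ and
$$
\tau_{jK}=4^{-j\nu}\min\{x_{jK},2^{j\varepsilon}\}^2,\qquad x_{jK}=\frac{2^j}{2^j-K+1}. \tag{5.2}
$$
Every arrangement satisfies $\sum_m\tau(m)<\infty$ and
$$
c|m|^{-2\nu}\le\tau(m)\le C|m|^{-2\nu+2\varepsilon},\qquad m\ne0. \tag{5.3}
$$
Summation gives $\bar\tau_{jK}\asymp4^{-j\nu}\min\{x_{jK},2^{j\varepsilon}\}$. In $U_n$ it is best, up to constants, to take $K=2^{j-1}$. Therefore
$$
U_n\asymp\max\big\{n^{-2s/(2s+2\nu+1)},\ n^{-2s^*/(2s^*+2\nu)}\big\}.
$$

In $L_n$, the terms with $K\le2^{j-1}$ give the first of these two rates. For the remaining terms we maximize
$$
\min\Big\{A_j^2w^\gamma,\ A_j^2x_{jK},\ \frac{2^{j(2\nu+1)}}{nw\min\{x_{jK},2^{j\varepsilon}\}}\Big\}.
$$
Lowering $w$ or $x_{jK}$ until $x_{jK}\asymp w^\gamma$ does not decrease the order of this minimum. We then apply (5.1) with $(\chi_1,\chi_2)=(2\nu+1,1+\gamma)$ and $(2\nu+1-\varepsilon,1)$, and obtain
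$$
L_n\asymp\max\big\{n^{-2s/(2s+2\nu+1)},\ n^{-2s^*/(2s^*+2\nu-\min(\gamma,\varepsilon))}\big\}. \tag{5.4}
$$
Hence, in the sparse case, almost every arrangement is easier than the monotone one by a power of $n$. Its degree of ill-posedness, $\nu-\min(\gamma,\varepsilon)/2$, depends on $p$.

## 6. Discussion: the interplay between profile and arrangement

In the uniform case, the arrangement does not affect the rates, and one estimator is nearly minimax over the whole Besov scale. Example 3 shows that the first property can fail. We now show that the second can fail too.

**Proposition 1.** *Let $B_1$ and $B_2$ be Besov balls with smoothness $s_1,s_2$ and indices $p_1,p_2\le2$. For every arrangement, every $j\ge1$ and every $K$ with $\frac56\,2^j\le K\le 2^j$,*
$$
R_n(B_1\cup B_2)\ge c\min\Big\{4^{-js_1^*},\ \frac{4^{-js_2}\,2^j}{2^j-K},\ \frac1{n\bar\tau_{jK}}\Big\}.
$$

**Corollary 1.** *For all $\nu>1$, $0<\varepsilon\le1$ and $1\le p_1<2$, there exist a kernel satisfying (5.3), balls $B_1,B_2$ with indices $p_1$ and $p_2=2$, and $\delta>0$ such that, for all large $n$,*
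$$
R_n(B_1\cup B_2)\ge n^\delta\max\{R_n(B_1),R_n(B_2)\}.
$$

For instance, take $\nu=4$ and $\varepsilon=1$ in (5.2), with $B_1=B^{3/2}_{1,q}(1)$ and $B_2=B^{5/4}_{2,q}(1)$. Both balls are in the range considered by PS. For almost every arrangement, their minimax risks are $n^{-2/9}$ and $n^{-5/23}$, up to logarithms. Yet every estimator has maximal risk at least $cn^{-4/19}$ on one of them.

The reason is that a spike and its projection onto the strong frequencies produce almost the same data, although they belong to different balls. A similar mechanism rules out $\ell_2$ instance optimality in compressed sensing [Cohen, Dahmen and DeVore (2009)]. Polynomial costs of adaptation are also known for linear functionals over nonnested classes [Cai and Low (2005)].

Two questions are not settled here. For $p<2$ and an individual kernel with $L_n\ll U_n$, the theorems in general only bracket the risk, and any sharper answer must use the arrangement. We also do not determine the best adaptive rates when $p$ is unknown.

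## 7. Proofs

Write $N=2^j$ and $\|h\|_\tau^2=\sum_m\tau(m)|h_m|^2$. We use two standard properties of $B$.

**(B1)** If $f\in B$, there are real functions $F_j$ with the same Fourier coefficients as $f$ on $\pm I_j$ such that $\|F_j\|_p\le a_j2^{-js}$, where $\|(a_j)\|_{\ell_q}\le CA$.

**(B2)** A real trigonometric polynomial $h$ of degree less than $2^{j+1}$ belongs to $B$ if $\|h\|_p\le cA_j$.

Indeed, the Meyer wavelets $\psi_{jk}$ have spectrum in $2^j/3\le|m|\le2^{j+2}/3$, and
$$
\Big\|\sum_kb_{jk}\psi_{jk}\Big\|_p\asymp2^{j(1/2-1/p)}\|b_{j\cdot}\|_{\ell_p}\le C\|f\|_p
$$
[see Meyer (1992)]. For (B1), keep the wavelet levels within distance two of $j$, and also the constant term when $j=0$. For (B2), sum over the levels up to $j+2$.

### 7.1. Lower bounds

The first lemma is a version of Assouad's argument.

**Lemma 4.** *Let $h_1,\dots,h_k$ be real trigonometric polynomials with disjoint spectra and $n\|h_i\|_\tau^2\le1$. If $f_\eta=\sum_i\eta_ih_i$ belongs to $B$ for at least $99\%$ of the vectors $\eta\in\{-1,1\}^k$, then $R_n(B)\ge\frac1{10}\sum_i\|h_i\|^2$.*

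*Proof.* Let $\varrho^2=\sum_i\|h_i\|^2$. Project an arbitrary estimator onto $\{\|h\|\le\varrho\}$. This does not increase its loss at any $f_\eta$, and makes that loss at most $4\varrho^2$.

Let $\eta$ be uniform. Given the other signs, any test of $\eta_i$ errs with probability at least $\mathbb P(\mathcal N(0,1)>1)>0.15$. By orthogonality, the Bayes risk is at least $0.15\varrho^2$. The vectors with $f_\eta\notin B$ contribute at most $0.04\varrho^2$. ∎

**Lemma 5.** *For every integer $w\ge1$, there are real $\omega_0,\dots,\omega_{w-1}$, with $\sum_l\omega_l^2=1$ and $\omega_l^2\le3/w$, having the following property. For any integer $m_0\ge1$, the orthonormal functions*
$$
h_i(t)=\sqrt2\sum_{l=0}^{w-1}\omega_l\cos\big(2\pi(m_0+iw+l)t\big),\qquad i=0,1,\dots,
$$
*satisfy $\|\sum_ix_ih_i\|_{p'}\le Cw^{-\gamma/2}\|x\|_{\ell_2}$ for all finite real sequences $x$.*

*Proof.* Let $v=\lceil w/2\rceil$. The function $(e_0+\dots+e_{v-1})^2$ has coefficients at most $v$ and squared norm $v(2v^2+1)/3$. Its normalization $\Phi=\sum_l\omega_le_l$ therefore has $\omega_l^2\le3/w$, and
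$$
|\Phi(t)|\le C\sqrt w\,(1+w|t|)^{-2},\qquad|t|\le1/2.
$$
With $P=\sum_ix_ie_i$, we have $|\sum_ix_ih_i(t)|\le\sqrt2\,|P(wt)\Phi(t)|$. Integrating over successive intervals of length $1/w$ bounds the $L^1$-norm by $Cw^{-1/2}\|P\|_1\le Cw^{-1/2}\|x\|_{\ell_2}$. The claim follows from $\|h\|_{p'}\le\|h\|_1^\gamma\|h\|^{1-\gamma}$. ∎

**Proof of Theorem 1.** We first consider functions spread over $T$, and then localized ones.

*Dense case.* Fix $j$. For $m\in I_0\cup\dots\cup I_j$, choose $\varrho_m^2\le1/(n\tau(m))$ with $\sum_m\varrho_m^2=\min\{A_j^2,V_j\}$. For $0<c_1\le1$, put $h_0=c_1\varrho_0$ and $h_m=c_1\varrho_m\sqrt2\cos(2\pi mt)$ for $m\ge1$. Khintchine's inequality gives
$$
(\mathbb E_\eta\|f_\eta\|_r^r)^{1/r}\le Cc_1\sqrt r\,A_j,\qquad 2\le r<\infty.
$$
If $p<\infty$, take $r=\max(p,2)$ and $c_1$ small. Markov's inequality, (B2) and Lemma 4 then yield $R_n(B)\ge cD_n$.

If $p=\infty$, take $r=j+2$, so that $\|f_\eta\|_\infty\le C\|f_\eta\|_r$ by Nikolskii's inequality, and take $c_1=c/\sqrt r$. Since $D_n\ge c/n$, only levels $j\le C\ln n$ matter, and $R_n(B)\ge cD_n/\ln n$.

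This proves the theorem for $p\ge2$. For $p<2$, it covers the terms with $j=0$, because $u_{01}\le D_n$.

*Sparse case.* Let $p<2$ and $j\ge1$. Suppose that $S\subset I_j$ is an interval of $Q$ integers, that $H\subset S$ has $d\le Q/100$ elements, and that $\sum_{m\in S\setminus H}\tau(m)\le Qt$. We claim that
$$
R_n(B)\ge c\min\Big\{A_j^2w^\gamma,\ \frac{A_j^2Q}d,\ \frac Q{ntw}\Big\},\qquad1\le w\le Q. \tag{7.1}
$$
We may assume that $w$ is an integer. Let $k=\lfloor Q/w\rfloor\ge Q/(2w)$, and take $h_0,\dots,h_{k-1}$ from Lemma 5 with $m_0=\min S$. Write $h_i=h_i'+h_i''$, where $h_i'$ is the projection onto $\mathcal T_H$. Then
$$
\sum_i\|h_i'\|^2\le3d/w\le6kd/Q,\qquad\sum_i\|h_i''\|_\tau^2\le3Qt/w\le6kt.
$$
Hence at least $k/2$ indices satisfy both $\|h_i'\|^2\le24d/Q\le1/4$ and $\|h_i''\|_\tau^2\le24t$. Summing over these indices, put $f_\eta=\varrho\sum_i\eta_ih_i''$. By Lemma 5 and $\|\cdot\|_p\le\|\cdot\|$,
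$$
\|f_\eta\|_p\le C\varrho\sqrt k\,\big(w^{-\gamma/2}+\sqrt{d/Q}\big).
$$
Choose $k\varrho^2$ to be a small multiple of the minimum in (7.1). Then all $f_\eta$ lie in $B$ by (B2), and $24nt\varrho^2\le1$. Lemma 4 now gives (7.1).

For (a), fix $K$ and let $d=N-K$. If $d>N/100$, the corresponding term of $L_n$ is at most $\min\{V_j,100A_j^2\}\le100D_n$. Otherwise, apply (7.1) with $S=I_j$, $H$ the set of the $d$ strongest frequencies, and $t=\bar\tau_{jK}$. Then maximize over $w\le K$ and use (3.2).

For (b), the $K$ smallest values of $\tau$ on $I_j$ are attained on a union of at most $\ell$ intervals. One of them has $Q\ge K/\ell$ elements. Apply (7.1) to this interval, with $H=\varnothing$, $t=\ell\bar\tau_{jK}$ and $\min(w,Q)$ in place of $w$. This gives $R_n(B)\ge cu_{jK}$. ∎

**Proof of Proposition 1.** Take $h=h_0$ from Lemma 5, with $w=N$ and $m_0=\min I_j$. Let $h'$ be its projection onto the $d=N-K$ strongest frequencies. Then
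$$
\|h\|_{p_1}\le CN^{-\gamma_1/2},\qquad\|h'\|_{p_2}^2\le\|h'\|^2\le3d/N\le\tfrac12,\qquad\|h-h'\|_\tau^2\le3\bar\tau_{jK}.
$$
Let $\varrho^2$ be a small multiple of the stated minimum. By (B2), $\varrho h\in B_1$ and $\varrho h'\in B_2$. The squared distance between these functions is at least $\varrho^2/2$, while $n\varrho^2\|h-h'\|_\tau^2\le1$. The two-point testing bound gives $R_n(B_1\cup B_2)\ge c\varrho^2$. ∎

**Proof of Corollary 1.** Use the profile (5.2) with an arrangement for which Theorem 4 holds. It is realized by the single-channel kernel $\sum_m\sqrt{\tau(m)}\,e_m$. Choose
$$
0<\vartheta<\min(\gamma_1,\varepsilon),\qquad0<s_1^*<\frac{\vartheta(2\nu-\vartheta)}{2+2\vartheta},\qquad s_2=s_1^*+\vartheta/2.
$$
In Proposition 1, take $N\asymp n^{1/(2s_1^*+2\nu-\vartheta)}$ and $N-K\asymp N^{1-\vartheta}$. All three terms then have the same order, so
$$
R_n(B_1\cup B_2)\ge cn^{-2s_1^*/(2s_1^*+2\nu-\vartheta)}.
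$$
By the restriction on $s_1^*$, this rate exponent is strictly smaller than $2s_2/(2s_2+2\nu+1)$, the exponent of $L_n$ for $B_2$. Since $s_1>s_2$ and $\vartheta<\min(\gamma_1,\varepsilon)$, it is also strictly smaller than both exponents in (5.4) for $B_1$. Theorem 4 completes the proof. ∎

### 7.2. Upper bounds

**Proof of Lemma 1.** Suppose that $h\in\mathcal T_S$ satisfies $\|h\|^2\le|\langle\theta,h\rangle|$. Since $\langle\theta,h\rangle=\langle F,h\rangle$, Hölder's inequality gives
$$
\|h\|^2\le\|F\|_r\|h\|^{2-2/r}\|h\|_\infty^{2/r-1}.
$$
Consequently,
$$
\|h\|^2\le\min\big\{\|\theta\|^2,\ \|F\|_r^r\|h\|_\infty^{2-r}\big\}. \tag{7.2}
$$
Taking $h=\theta$ and using $\|\theta\|_\infty\le\sqrt{2|S|}\,\|\theta\|$ proves (4.2).

Now let $\xi'=\Pi_\lambda(Y-\theta)$ and $Y'=\theta+\xi'$, and put
$$
h=Y'-\Pi_\lambda Y'-\theta=\xi'-\Pi_\lambda Y'.
$$
The projection inequality $\langle Y'-\Pi_\lambda Y',\xi'-\Pi_\lambda Y'\rangle\le0$ reads $\langle\theta+h,h\rangle\le0$. So (7.2) applies to $h$.

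Moreover, $h\in2\mathcal C_\lambda$. Since $h$ has degree less than $2^{j+1}$, Bernstein's inequality shows that $\|h\|_\infty$ is at most twice the maximum of $|h|$ on the grid. Thus $\|h\|_\infty^2\le32\lambda^22^i\sigma^2$, and $\|h\|\le\Delta_\lambda$. Finally, $I-\Pi_\lambda$ is $1$-Lipschitz and $\|Y-Y'\|=\operatorname{dist}(Y-\theta,\mathcal C_\lambda)$. ∎

**Proof of Lemma 2.** If $\sigma=\infty$, the error equals $\|\theta\|=\Delta_\Lambda$, and the claim is immediate. Otherwise, let $\xi=Y-\theta$ and $Z_\lambda=\operatorname{dist}(\xi,\mathcal C_\lambda)$.

The variable $Z_\lambda$ is a $\sigma$-Lipschitz function of a standard Gaussian vector. By Gaussian concentration, it deviates from its mean by at least $\sigma x$, in a given direction, with probability at most $e^{-x^2/2}$. Also, $\mathbb EZ_\lambda\le\mathbb E\|\xi\|\le\sigma2^{(i+1)/2}$, and $\operatorname{Var}\xi(t)\le2^{i+1}\sigma^2$ for all $t$.

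Šidák's (1967) inequality states that $\mathbb P(|X_l|\le x_l\text{ for all }l)\ge\prod_l\mathbb P(|X_l|\le x_l)$ for any centered Gaussian vector $(X_l)$. For $\lambda\ge1$, it gives
$$
\exp\{-(\mathbb EZ_\lambda)^2/(2\sigma^2)\}\ \ge\ \mathbb P(Z_\lambda=0)\ \ge\ (1-e^{-\lambda^2/2})^{2^{j+4}}\ \ge\ \exp\{-2^{j+5}e^{-\lambda^2/2}\}.
$$
Therefore $\mathbb EZ_\lambda\le\sigma2^{j/2+3}e^{-\lambda^2/4}$. It follows that $\mathbb P(Z_\lambda>\rho_\lambda)\le e^{-\Lambda^2/2}\le n^{-8}$ for $0\le\lambda<\Lambda$. A union bound over the grid gives $\mathbb P(Z_\Lambda>0)\le16n^{-7}$. There are at most $(J+1)^2$ groups, so with probability at least $1-Cn^{-6}$ we have $Z_\lambda\le\rho_\lambda$ for all groups and all $\lambda$.

On this event, $\|\hat\theta_\lambda-\theta\|\le\Delta_\lambda+\rho_\lambda$ by Lemma 1. Since $\Delta_\lambda$ is nondecreasing and $\rho_\lambda$ is nonincreasing, $\operatorname{crit}(\lambda)\le2\Delta_\lambda+2\rho_\lambda$. By (2.3),
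$$
\|\hat\theta_{\hat\lambda}-\hat\theta_\lambda\|\le\operatorname{crit}(\hat\lambda)+\operatorname{crit}(\lambda)\le2\operatorname{crit}(\lambda).
$$
The triangle inequality finishes the proof. ∎

**Proof of Theorem 2.** Use $F=F_j$ from (B1) and $r=p'$. Applying (4.2) with $S=I_j$, we obtain
$$
\sum_{j\ge k}\sum_{|m|\in I_j}|f_m|^2\le CA^24^{-ks^*},\qquad k\ge0. \tag{7.3}
$$
We may assume that $n\ge\sup_{f\in B}\|f\|$, since smaller $n$ only affect the constants. The final projection then does not increase the loss, and bounds it by $4n^2$. By Lemma 2,
$$
\mathbb E\|\hat f_n-f\|^2\le C\sum_{j\le J}\sum_{i\le j}\min_\lambda(\Delta_\lambda^2+\rho_\lambda^2)+Cn^{-2s^*}+Cn^{-4}. \tag{7.4}
$$

The last two terms satisfy
$$
n^{-2s^*}+n^{-4}\le CL_n. \tag{7.5}
$$
Under the second alternative in (3.1), this follows from $s^*\ge1/2$ and $L_n\ge c/n$. Under the first, $\bar\tau_{J,2^J}\le G2^{-J}$. Taking $j=J$ and $K=w=2^J$ in (3.2) then gives $L_n\ge\min\{A^24^{-Js^*},1/(2G)\}$.

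For each group, put $K=2^i$ and note that $K\sigma_{ji}^2\le v_{jK}$. The choice $\lambda=0$ gives the bound $Cv_{jK}\ln n$. By (4.1) and (4.2), the choice $\lambda=\Lambda$ gives the bound
$$
C\min\{A_j^{p'}(v_{jK}\ln n)^{1-p'/2},\ A_j^2K^\gamma\}.
$$
So each group contributes at most $Cu_{jK}\ln n$, which proves the first assertion.

Next, fix $k\ge0$, and take $\lambda=0$ for $j<k$ and $\lambda=\Lambda$ for $j\ge k$. Monotonicity of the profile gives $\sum_i2^i/\tau_{j,2^i}\le2\sum_K1/\tau_{jK}$. With $V_{-1}=0$, it follows that
$$
\mathbb E\|\hat f_n-f\|^2\le C\big(V_{k-1}\ln n+A^24^{-ks^*}+n^{-2s^*}+n^{-4}\big). \tag{7.6}
$$
For $p\ge2$, let $k\ge0$ be the smallest integer with $A_k^2\le D_n$. Then $V_{k-1}\le D_n$, and (7.6) is at most $CD_n\ln n$. The estimator that keeps $\hat f_m$ on the blocks $j<k$ and discards the rest has risk at most $2V_{k-1}+CA_k^2\le CD_n$. ∎

**Proof of Theorem 3.** For (b) and large $n$, let $k$ be the largest integer with $\alpha2^{k\beta}\le(\ln n)/2$. Then $V_{k-1}\le C2^kn^{-1/2}$, and (7.6) gives the claim.

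For (a), conditions (3.1) and (4.3) imply $s^*+\nu\ge1/2$. The last two terms of (7.4) are therefore $O(\varphi_n)$. Put $\delta=1-\zeta$, $t=j-i$ and $v_j=2^{j(2\nu+1)}/n$. By (4.3),
$$
2^i\sigma_{ji}^2\le Cv_j2^{-t\delta},\qquad\sigma_{ji}^2\le Cv_j2^{-j\delta},\qquad2^j\sigma_{ji}^2\le Cv_j2^t. \tag{7.7}
$$
For $1\le r<2$ with $r\le p$, let $\kappa=rs-(2\nu+1)(1-r/2)$. Then
$$
\Delta_\lambda^2\le Ca_j^r\lambda^{2-r}n^{r/2-1}2^{-j\kappa}2^{-t\delta(1-r/2)}. \tag{7.8}
$$
If $p<2$, take $r=p$, so that $\kappa=ps^*-\nu(2-p)$. If $p\ge2$, take $r$ close enough to $2$ that $\kappa>0$.

*Dense case ($\kappa>0$).* Let $2^{j_1}\asymp n^{1/(2s+2\nu+1)}$. Then $v_{j_1}\asymp n^{r/2-1}2^{-j_1\kappa}\asymp\varphi_n$. Write $j=j_1+k$, set $k_0=\lceil\kappa^{-1}\log_2\Lambda\rceil$, and choose
$$
\lambda=0\ \ (k\le0),\qquad\lambda=\min(\Lambda,k+t)\ \ (1\le k\le k_0),\qquad\lambda=\Lambda\ \ (k>k_0).
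$$
By (7.8),
$$
\sum_{j,i}\Delta_\lambda^2\le C\varphi_n\sum_{k\ge1,\,t\ge0}2^{-k\kappa-t\delta(1-r/2)}\big[k+t+\Lambda\,\mathbb I(k>k_0)\big]\le C\varphi_n.
$$
Since $\rho_\Lambda=0$, (2.2) and (7.7) give
$$
\sum_{j,i}\rho_\lambda^2\le Cv_{j_1+k_0}2^{-j_1\delta}\ln^3n+C\sum_{j\le j_1}v_j+C\varphi_n\sum_{k\ge1,\,t\ge0}2^{k(2\nu+1)+t}e^{-(k+t)^2/2}.
$$
The first term is $o(\varphi_n)$, because $2^{k_0}$ is bounded by a power of $\ln n$. The other two are $O(\varphi_n)$.

*Sparse and boundary cases ($\kappa\le0$).* Take $\lambda=\Lambda$ throughout, and let $2^{j_2}\asymp(n/\ln n)^{1/(2s^*+2\nu)}$. Since $\Delta_\Lambda\le\|\theta\|$, (7.3) shows that the levels above $j_2$ contribute at most $C4^{-j_2s^*}$. By (7.8), the other levels contribute at most
$$
C(\ln n/n)^{1-p/2}\sum_{j\le j_2}a_j^p2^{-j\kappa}\ \asymp\ 4^{-j_2s^*}\sum_{j\le j_2}a_j^p2^{(j_2-j)\kappa}.
$$
The last sum is bounded if $\kappa<0$. If $\kappa=0$, Hölder's inequality bounds it by $C(\ln n)^{(1-p/q)_+}$. ∎

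**Proof of Lemma 3.** Let $k=\lfloor c_1d/j^4\rfloor$, where $c_1$ is a small absolute constant. If $k=0$, the claim follows from $|h|_2^2\le N|h|_1^2$. Otherwise, for a Hermitian operator $W$, define
$$
\delta(W)=\sup\{|\langle h,(W-I)h\rangle|:\ |h|_2=1,\ h(x)\ne0\text{ for at most }2k\text{ points }x\},
$$
where the inner product is the one associated with $|\cdot|_2$.

Let $X_1,X_2,\dots$ be independent and uniform on $I_j$, and let $W'$ multiply $h_m$ by $(N/d)\,\#\{l\le d:X_l=m\}$. We use Theorem 12.31 of Foucart and Rauhut (2013), specialized to the discrete Fourier system. It states that, if $d\ge Ck\ln^4N$ for a sufficiently large absolute constant $C$, then
$$
\mathbb P(\delta(W')>1/8)\le N^{-\ln^3N}.
$$
In all cases, $\delta(W')\le N$.

The set $H$ of the first $d$ distinct values among the $X_l$ has the same distribution as the set of the $d$ strongest frequencies. Given $H$, each of $X_1,\dots,X_d$ is uniform on $H$. Hence $\mathbb E(W'\mid H)$ is distributed as $W_d$. Since $\delta(\cdot)$ is convex, the inequalities of Jensen and Markov give, for large $j$,
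$$
\mathbb P(\delta(W_d)>1/4)\le4^{2j}\big(8^{-2j}+N^{2j-\ln^3N}\big)\le2\cdot4^{-j}.
$$
This is summable over $d\le2^j$ and $j$. By the Borel–Cantelli lemma, almost surely $\delta(W_d)\le1/4$ for all large $j$ and all $d$ with $k\ge1$.

Split $h$ into pieces supported on at most $k$ points each, in decreasing order of $|h(x)|$. The $|\cdot|_2$-norms of the pieces sum to at most $[h]:=|h|_2+\sqrt{N/k}\,|h|_1$. It follows that $|\langle h',(W_d-I)h\rangle|\le[h'][h]/4$ for all $h$ and $h'$.

Take $h'=h\,\mathbb I(|h|>t)$. Then
$$
|h'|_2^2=\langle h',h\rangle\le t|h'|_1+\tfrac14[h]^2\le t|h'|_1+\tfrac12|h|_2^2+\frac N{2k}|h|_1^2.
$$
A pointwise comparison gives $t|h'|_1+|h-h'|_2^2\le t^{2-r}|h|_r^r$. Adding $|h-h'|_2^2$ to both sides of the display and rearranging proves the lemma. ∎

**Proof of Theorem 4.** Write $r=p'$ and $L=L_n$, and let $h^\circ=(f_m)_{m\in I_j}$. Then
$$
h^\circ(x)=\int_TF_j(t)\,\mathcal D(x/N-t)\,dt,\qquad\mathcal D=\sum_{m\in I_j}e_m.
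$$
Both $\|\mathcal D\|_1$ and $\sup_tN^{-1}\sum_x|\mathcal D(x/N-t)|$ are at most $C(j+1)$. Schur's test therefore gives $|h^\circ|_r\le C(j+1)A_j$.

Over all $j\le J$, (2.4) consists of at most $4n^2$ scalar constraints. The true coefficients violate each of them with probability at most $e^{-\Lambda^2/2}\le n^{-8}$. As in (7.4) and (7.5), the event that some constraint fails, together with the levels above $J$, contributes at most $CL$ to the risk.

Suppose now that $h^\circ$ is feasible, and let $h$ be the difference between the minimizer and $h^\circ$. Then $|h|_r\le C(j+1)A_j$. The squared error on $\pm I_j$ is at most $2|h|_2^2$, so it suffices to prove that
$$
|h|_2^2\le CL\ln^6n. \tag{7.9}
$$

*Case 1: $A_j^2>L$.* The $(j,K)$ term of $L_n$ is at least $\min\{v_{jK},A_j^2\}$. Hence $v_{jK}\le L$, and $1/(n\tau_{jK})\le L/K$ for all $K$. The first set of constraints in (2.4) gives $|h|_2^2\le4\Lambda^2(j+1)L$.

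*Case 2: $A_j^2\le L$, and either $j<j_0$ or $A_j^2N^\gamma\le2L$.* Here (7.9) follows from $|h|_2^2\le N^\gamma|h|_r^2$.

*Case 3: $j\ge j_0$ and $A_j^2\le L<A_j^2N^\gamma/2$.* Put $K=N-\lfloor A_j^2N/(2L)\rfloor\ge N/2$. Both $A_j^2N/(N-K)$ and $A_j^2K^\gamma$ exceed $L$. By (3.2) and (3.3), one of $v_{jK}$ and $A_j^rv_{jK}^{1-r/2}$ is at most $L$. Since $A_j^2\le L$, in either case
$$
A_j^rv_{jK}^{1-r/2}\le L.
$$

Choose $d\in\{N-K+1,\dots,N\}$ to maximize $d\,\tau_{j,N-d+1}$. Summing a harmonic series gives $K\bar\tau_{jK}\le(j+1)\,d\,\tau_{j,N-d+1}$. By (2.4),
$$
|W_dh|_\infty^2\le\frac{4\Lambda^2N^2}{nd\,\tau_{j,N-d+1}}\le16\Lambda^2(j+1)v_{jK}.
$$
Also, $A_j^2N/d\le2L$. Lemma 3 and $|h|_1\le|h|_r$ now give
$$
|h|_2^2\le CA_j^rv_{jK}^{1-r/2}\ln^2n+C\frac{A_j^2N}d\ln^6n\le CL\ln^6n.
$$
This proves (7.9). Summing over $j\le J$ completes the proof. ∎
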